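\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}
\title{A Short Convergence Proof for\\ Compositional Stochastic Average Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for C-SAG}
\institute{}
\maketitle

\begin{abstract}
The compositional stochastic average gradient method (C-SAG) of Hsieh, EL-Manzalawy, Sun and Honavar minimizes a composition of two finite sums using three memories of past oracle answers. We give a short analysis in which one elementary inequality controls all three memories. The original convergence theorem is false as printed: its proof assumes that a denominator is positive and that the outer gradient vanishes at the solution. We prove the theorem, with its printed constants, under the first of these assumptions and a weaker form of the second. The denominator turns out to be positive only if the inner sum has a single term. Our argument has no such restriction. Under the standard smoothness assumptions, it gives linear convergence for any numbers of inner and outer functions and any mini-batch size.

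\keywords{Compositional Finite-sum Optimization \and Stochastic Average Gradient \and Linear Convergence \and Stale Gradients}
\end{abstract}

\noindent{\bf Note to the readers:} The literal statement of Theorem~1 of \cite{hsieh} cannot be proved; Proposition~\ref{prop} gives counterexamples. Theorem~\ref{thm:printed} below is the same inequality, under no more than the hypotheses used in the original proof. All proofs are in the Appendix, and none relies on a cited result.

\section{Introduction}

Objectives in which one average is nested inside another occur in policy evaluation and risk-averse optimization \cite{wang,lian}. The nesting biases the natural gradient estimates. Wang et al.\ \cite{wang} obtained sublinear rates for such problems. For strongly convex finite sums, Lian et al.\ \cite{lian} obtained linear rates by variance reduction, and Zhang and Xiao \cite{zhang} later studied a method based on SAGA.

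Hsieh et al.\ \cite{hsieh} proposed C-SAG, which adapts the stochastic average gradient method (SAG) \cite{sag} to this setting. Theirs is the only analysis of C-SAG that we know of. It expands the gradient estimate into nine products, bounds thirteen resulting terms, and then estimates two memory errors in terms of the distance to the minimizer.

For methods with a single memory, it is well known that one can instead compare the stored information with the \emph{current} iterate. G\"urb\"uzbalaban et al.\ \cite{iag} analyzed the incremental aggregated gradient method in this way, as gradient descent with errors. Reddi et al.\ \cite{reddi} tracked the mean squared distance from the iterate to the stored points of SAGA. Driggs et al.\ \cite[Definition~3]{driggs} used a bound on the sum of these distances by the sum of the squared steps to analyze SAG; this is the closest precedent for our proof. Recently, Zhu et al.\ \cite{zhu} gave a short high-probability analysis of SAG from a concentration bound on the delays and a Lyapunov function over a window of past gradients. These works do not treat C-SAG, where one stale memory is filled from another and the result is multiplied by a third.

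We put the staleness bound in a form that can be composed with itself (Lemma~\ref{lem}), so that a memory of a memory needs no new argument. The gradient error then splits into two terms, and is absorbed in a norm taken over a whole epoch. The absorption is a small-gain argument, of the kind used in optimization by Nedi\'c et al.\ \cite{nedic}. The proof needs no computation of the bias, no concentration inequality and no auxiliary Lyapunov function.

Section~2 states the problem and gives two examples, and Section~3 recalls the algorithm. Section~4 contains the results, and Section~5 discusses their scope.

\section{Finite-Sum Composition Problems}

\subsection{Problem Formulation}
Given differentiable maps $G_j:\R^p\to\R^q$ and $F_i:\R^q\to\R$, we minimize
\[
f(x)=F(G(x)),\qquad G=\frac1m\sum_{j=1}^m G_j,\qquad F=\frac1n\sum_{i=1}^n F_i .
\]
We write $\partial G$ for the Jacobian, so that $\nabla f(x)=\partial G(x)^T\nabla F(G(x))$, and $x^*$ for the minimizer. Vectors carry the Euclidean norm and matrices the operator norm.

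\subsection{Example: Portfolio Selection}\label{ex:portfolio}
The experiments in \cite{hsieh,lian} use reward vectors $r_1,\dots,r_n$, with $m=n$ and
\[
G_j(x)=(x,\langle r_j,x\rangle),\qquad F_i(u,v)=-v+(\langle r_i,u\rangle-v)^2 .
\]
The inner maps are affine. The last coordinate of $\nabla F(G(x))$ equals $-1$ for every $x$. Thus $\nabla f(x^*)=0$ does not imply $\nabla F(G(x^*))=0$.

\subsection{Example: A Curved Inner Map}\label{ex:curved}
For $x\in\R$ and a parameter $c>0$, take, for all $i$ and $j$,
\[
G_j(x)=\bigl(x,\sqrt{1+x^2}\bigr),\qquad F_i(u,v)=\tfrac12u^2+cv .
\]
Then $f(x)=\frac12x^2+c\sqrt{1+x^2}$ is $1$-strongly convex with $x^*=0$. Also $\|\partial G_j\|\le\sqrt2$, and $\nabla F_i$ is $1$-Lipschitz. None of these three constants depends on $c$, whereas $f'(1)=1+c/\sqrt2$.

\section{The Compositional Stochastic Average Gradient Method}

\subsection{C-SAG Algorithm}
The parameters are a step size $\alpha>0$, a mini-batch size $1\le a\le m$ and a refresh period $K\ge1$. An \emph{epoch} starts from a point $x_0=\tilde x$ with exact memories
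\[
J_j^0=\partial G_j(x_0),\qquad V_j^0=G_j(x_0),\qquad Q_i^0=\nabla F_i(G(x_0)).
\]
It takes the steps
\begin{equation}\label{step}
x_{t+1}=x_t-\alpha g_t,\qquad g_t=\bar J_t^{\,T}\bar Q_t,\qquad
\bar J_t=\frac1m\sum_j J_j^t,\qquad \bar Q_t=\frac1n\sum_i Q_i^t
\end{equation}
for $t=0,\dots,K$. Before each step $t\ge1$, the method draws $j_t\in\{1,\dots,m\}$, an $a$-element set $A_t\subseteq\{1,\dots,m\}$ and $i_t\in\{1,\dots,n\}$. The draws are uniform, and are independent of each other and of the past. It then sets
\[
J_{j_t}^t=\partial G_{j_t}(x_t),\qquad V_j^t=G_j(x_t)\ \ (j\in A_t),\qquad
Q_{i_t}^t=\nabla F_{i_t}\Bigl(\frac1m\sum_jV_j^t\Bigr),
\]
and keeps all other entries. The next epoch starts from $x_{K+1}$.

\subsection{Notations}
Let $N=2m+n$ be the number of memory entries. The quantity bounded in \cite{hsieh} is
\[
M=\frac1K\sum_{k=0}^{K-1}\E\|x^k-x^*\|^2 .
\]
The iterate $x^k$ is our $x_{k+1}$ in the pseudocode of \cite{hsieh}, and our $x_k$ in its appendix. Everything below holds for both readings.

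\section{Convergence Analysis}

The assumptions listed in \cite{hsieh} are the following, for all $i,j$ and all arguments.
\begin{itemize}
\item[(a)] {\bf Strong convexity:} $f$ is $\mu$-strongly convex, with $\mu>0$.
\item[(b)] {\bf Bounded inner Jacobians:} $\|\partial G_j(x)\|\le B_G$.
\item[(c)] {\bf Lipschitz outer gradients:} $\|\nabla F_i(u)-\nabla F_i(v)\|\le L_F\|u-v\|$.
\end{itemize}
Put $\Lambda=B_G^2L_F$. Theorem~1 of \cite{hsieh} asserts that
\begin{equation}\label{printed}
M\le\frac{\gamma_1}{\gamma_2}\,\E\|\tilde x-x^*\|^2,
\end{equation}
where
\begin{align*}
\gamma_1&=\frac1K+\Bigl(n\sigma_1+3m\bigl(1-\tfrac{a^2}{m^2}\bigr)\sigma_2\Bigr)\Lambda^2,\\
\gamma_2&=\alpha\mu-\Bigl(\frac{32\alpha(m-a)}{m\mu}+3a\bigl(2-\tfrac am\bigr)\sigma_2\Bigr)\Lambda^2,\\
\sigma_1&=9\alpha^2\Bigl((m-1)^2\bigl(1-\tfrac1n\bigr)(n+2)+(n-1)(4m-3)\Bigr)
+\frac{16\alpha n}{\mu}\bigl((m-1)^2+1\bigr)\bigl(1-\tfrac1n\bigr)^2,\\
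\sigma_2&=\frac{9\alpha^2}{m}\Bigl((m-1)^2(2n-1)+n+4n(m-1)\Bigr)
+16\alpha\,\frac{(1-\frac1m)^2m+16(m-a)}{m^2\mu}.
\end{align*}

The proof in \cite{hsieh} uses two further hypotheses without stating them. It divides by $\gamma_2$, which requires $\gamma_2>0$. In its bounds for $s_2$, $s_6$, $s_9$ and $s_{12}$, it replaces $\|\nabla F(\hat G)\|$ by $\|\nabla F(\hat G)-\nabla F(G(x^*))\|$, which takes $\nabla F(G(x^*))$ to be zero. By (b) and (c), the hypothesis $\nabla F(G(x^*))=0$ implies
\begin{equation}\label{growth}
\|\nabla f(x)\|\le\Lambda\|x-x^*\|\qquad\text{for all }x .
\end{equation}
We need only this consequence. It also holds whenever $G$ is affine, as in Section~\ref{ex:portfolio}, because $\nabla f$ is then $\Lambda$-Lipschitz. More generally, if $\nabla f$ is Lipschitz, then \eqref{growth} holds once the constant $L_F$ in (c) is chosen large enough.

\begin{theorem}[The bound of Hsieh et al.]\label{thm:printed}
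Assume (a)--(c), \eqref{growth} and $\gamma_2>0$. Then \eqref{printed} holds. It remains true with $\gamma_1$ replaced by the smaller number $1/(2K)$.
\end{theorem}

Neither added hypothesis can be dropped.

\begin{proposition}[Limits of the printed statement]\label{prop}
Assume (a)--(c).
\begin{enumerate}
\item If $m\ge2$, then $\gamma_2<0$. Hence \eqref{printed} fails for every $\tilde x\ne x^*$.
\item If $m=1$ and $K\ge2$, then for every $n$ there are instances with $\gamma_2>0$ for which \eqref{printed} fails.
\item If $K\ge2$ and $M\le C\|\tilde x-x^*\|^2$ for every starting point $\tilde x$, then $\|\nabla f(x)\|\le L\|x-x^*\|$ for some constant $L$ and all $x$.
\end{enumerate}
\end{proposition}

By part~1, the printed constants give no information when $m\ge2$. We therefore derive Theorem~\ref{thm:printed} from a bound that covers every $m$. It uses a constant $L\ge\Lambda$ with two properties.
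\begin{itemize}
\item[(d)] {\bf Gradient growth:} $\|\nabla f(x)\|\le L\|x-x^*\|$ for all $x$.
\item[(e)] {\bf Jacobian variation, required only if $m\ge2$:} for all $j,x,y$,
\[
\|(\partial G_j(y)-\partial G_j(x))^T\nabla F(G(x))\|\le L\|y-x\| .
\]
\end{itemize}
Both follow from the assumptions of Lian et al.\ \cite{lian}, which \cite{hsieh} says it adopts but lists only in part. Indeed, \cite[Eq.~(11)]{lian} requires each map $x\mapsto\partial G_j(x)^T\nabla F_i(G(x))$ to be $L_f$-Lipschitz. By averaging, so are $\nabla f$ and $h_j(x)=\partial G_j(x)^T\nabla F(G(x))$. The vector in (e) equals
\[
h_j(y)-h_j(x)+\partial G_j(y)^T\bigl(\nabla F(G(x))-\nabla F(G(y))\bigr),
\]
so $L=L_f+\Lambda$ satisfies (d) and (e).

\begin{theorem}[Convergence for all $m$, $n$ and $a$]\label{thm:main}
Assume (a)--(e), and suppose that $\delta:=10N\alpha^2L^2<2\alpha\mu$. Then
\[
\sum_{t=0}^{K}\E\|x_t-x^*\|^2\le\frac{\E\|\tilde x-x^*\|^2}{2\alpha\mu-\delta},
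\qquad
\E\|x_{K+1}-x^*\|^2\le\frac{1/K+\delta}{2\alpha\mu-\delta}\,\E\|\tilde x-x^*\|^2 .
\]
\end{theorem}

The proof, given in the Appendix, has three steps. (i)~The memories lag behind the iterate by about $N$ steps, so the gradient error is at most $2\alpha NL$ times the size of $g$. (ii)~This factor is below $1/2$, so both $g$ and the error are controlled by the distance to $x^*$. (iii)~The usual inequality for a gradient step then telescopes.

\begin{corollary}[Linear rate]\label{cor}
Assume (a)--(e), $\alpha\le\mu/(20NL^2)$ and $K\ge8/(\alpha\mu)$. For every mini-batch size,
\[
M\le\tfrac1{12}\,\E\|\tilde x-x^*\|^2,\qquad
\E\|x_{K+1}-x^*\|^2\le\tfrac5{12}\,\E\|\tilde x-x^*\|^2 .
\]
Hence $S$ epochs multiply the mean squared error by at most $(5/12)^S$.
\end{corollary}

Corollary~1 of \cite{hsieh} states the first bound with the factor $3/4$, under more restrictive conditions on the parameters (see the Appendix). It is the second bound that can be iterated, since C-SAG restarts from its last iterate.

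\section{Summary and Discussion}

One inequality for randomly refreshed copies suffices to analyze C-SAG. It yields the bound of \cite{hsieh} once the implicit hypotheses are stated, and it yields linear convergence for all $m$, $n$ and $a$ under the assumptions of \cite{lian}.

We have not tried to optimize the rate. Corollary~\ref{cor} uses epochs of order $N(L/\mu)^2$ steps. It therefore does not show that C-SAG needs fewer oracle queries in total than gradient descent or the methods of \cite{lian}, as was observed experimentally in \cite{hsieh}.

\begin{thebibliography}{10}

\bibitem{driggs}
Driggs, D., Liang, J., Sch\"onlieb, C.B.: On biased stochastic gradient estimation. arXiv:1906.01133 (2019)

\bibitem{iag}
G\"urb\"uzbalaban, M., Ozdaglar, A., Parrilo, P.A.: On the convergence rate of incremental aggregated gradient algorithms. SIAM Journal on Optimization \textbf{27}(2), 1035--1048 (2017)

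\bibitem{hsieh}
Hsieh, T.Y., EL-Manzalawy, Y., Sun, Y., Honavar, V.: Compositional stochastic average gradient for machine learning and related applications. arXiv:1809.01225 (2018). Short version in IDEAL 2018

\bibitem{lian}
Lian, X., Wang, M., Liu, J.: Finite-sum composition optimization via variance reduced gradient descent. In: Artificial Intelligence and Statistics, pp. 1159--1167 (2017). Equation numbers refer to arXiv:1610.04674

\bibitem{nedic}
Nedi\'c, A., Olshevsky, A., Shi, W.: Achieving geometric convergence for distributed optimization over time-varying graphs. arXiv:1607.03218 (2016)

\bibitem{reddi}
Reddi, S.J., Sra, S., P\'oczos, B., Smola, A.: Fast incremental method for nonconvex optimization. arXiv:1603.06159 (2016)

\bibitem{sag}
Schmidt, M., Le~Roux, N., Bach, F.: Minimizing finite sums with the stochastic average gradient. Mathematical Programming \textbf{162}(1-2), 83--112 (2017)

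\bibitem{wang}
Wang, M., Fang, E.X., Liu, H.: Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Mathematical Programming \textbf{161}(1-2), 419--449 (2017)

\bibitem{zhang}
Zhang, J., Xiao, L.: A composite randomized incremental gradient method. In: International Conference on Machine Learning, PMLR \textbf{97}, pp. 7454--7462 (2019)

\bibitem{zhu}
Zhu, F., Heath Jr., R.W., Mitra, A.: A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304 (2026)

\end{thebibliography}

\section*{Appendix}

\subsection*{Preliminaries}
By conditioning, we may take $\tilde x$ to be fixed. Every random variable in the epoch then takes finitely many values. For a random sequence $u=(u_0,\dots,u_K)$, define the $L^2$ norm
\[
\tn{u}=\Bigl(\sum_{t=0}^K\E\|u_t\|^2\Bigr)^{1/2}.
\]
Call $w$ a \emph{lazy copy of $u$ with rate $\theta\in(0,1]$} if $w_0=u_0$ and, for $1\le t\le K$,
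\[
w_t=u_t\ \text{ on an event }E_t,\qquad w_t=w_{t-1}\ \text{ off }E_t,
\]
where $E_t$ has probability $\theta$ and is independent of $(x_t,u_t,w_{t-1})$.

\begin{lemma}\label{lem}
If $u_0=x_0$ and $w$ is a lazy copy of $u$ with rate $\theta$, then
\[
\tn{w-x}\le\tn{u-x}+\frac{2\alpha}{\theta}\tn{g}.
\]
\end{lemma}

\begin{proof}
Put $W=\tn{w-x}$, $U=\tn{u-x}$ and $D=\alpha\tn g$. We have $w_0=x_0$. For $t\ge1$, independence and \eqref{step} give
\[
\E\|w_t-x_t\|^2=\theta\,\E\|u_t-x_t\|^2+(1-\theta)\,\E\|(w_{t-1}-x_{t-1})+\alpha g_{t-1}\|^2 .
\]
Summing over $t$ and using the triangle inequality, we get $W^2\le\theta U^2+(1-\theta)(W+D)^2$. Multiply by $\theta$ and complete the square:
\[
\bigl(\theta W-(1-\theta)D\bigr)^2\le\theta^2U^2+(1-\theta)D^2\le(\theta U+D)^2 .
\]
Hence $\theta W\le\theta U+2D$. \qed
\end{proof}

We also use the standard consequence of (a),
\begin{equation}\label{sc}
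\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2 .
\end{equation}
Together with (d), it gives $\mu\le L$.

\subsection*{Proof of Convergence}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $e_t=g_t-\nabla f(x_t)$ and $R=\tn{x-x^*}$.

\smallskip\noindent\emph{(i) The gradient error.}
Let $y^j$ and $v^j$ be the lazy copies of $x$ along the events $\{j_t=j\}$ and $\{j\in A_t\}$. Both have rate at least $1/m$. Let $z^{ij}$ be the lazy copy of $v^j$ along the events $\{i_t=i\}$. It has rate $1/n$, and the independence condition holds because $i_t$ is independent of $A_t$ and the past. By induction on $t$, these sequences record where the memories were evaluated:
\[
J_j^t=\partial G_j(y_t^j),\qquad V_j^t=G_j(v_t^j),\qquad
Q_i^t=\nabla F_i\Bigl(\frac1m\sum_jG_j(z_t^{ij})\Bigr).
\]
Lemma~\ref{lem}, applied once for $y^j$ and twice for $z^{ij}$, gives
\[
\tn{y^j-x}\le2\alpha m\tn g,\qquad \tn{z^{ij}-x}\le2\alpha(m+n)\tn g .
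\]
Now split the error as
\[
e_t=\bar J_t^{\,T}\bigl(\bar Q_t-\nabla F(G(x_t))\bigr)+\bigl(\bar J_t-\partial G(x_t)\bigr)^T\nabla F(G(x_t)).
\]
In the first term, $\|\bar J_t\|\le B_G$, each $\nabla F_i$ is $L_F$-Lipschitz, each $G_j$ is $B_G$-Lipschitz, and $B_G^2L_F\le L$. The second term is zero if $m=1$, and is bounded by (e) otherwise. Thus
\[
\|e_t\|\le\frac{L}{mn}\sum_{i,j}\|z_t^{ij}-x_t\|+\frac Lm\sum_j\|y_t^j-x_t\|,
\]
and the triangle inequality yields
\begin{equation}\label{err}
\tn e\le2\alpha NL\tn g .
\end{equation}

\smallskip\noindent\emph{(ii) Absorbing the error.}
Since $\delta<2\alpha\mu$ and $\mu\le L$, we have $2\alpha NL<1/2$. By (d) and \eqref{err}, $\tn g\le LR+\tn e\le LR+\frac12\tn g$. Therefore
\begin{equation}\label{absorb}
\tn g\le2LR,\qquad \tn e\le4\alpha NL^2R .
\end{equation}

\smallskip\noindent\emph{(iii) Telescoping.}
Put $d_t=\E\|x_t-x^*\|^2$, so that $R^2=\sum_{t=0}^Kd_t$. Expanding $\|x_t-x^*-\alpha g_t\|^2$ and using \eqref{sc}, we obtain
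\begin{equation}\label{one}
d_{t+1}\le d_t-2\alpha\mu d_t+b_t,\qquad
b_t:=\E\bigl[2\alpha\|e_t\|\,\|x_t-x^*\|+\alpha^2\|g_t\|^2\bigr]\ge0 .
\end{equation}
By Cauchy--Schwarz, \eqref{absorb} and $N\ge3$,
\[
\sum_{t=0}^Kb_t\le2\alpha\tn eR+\alpha^2\tn g^2\le(8N+4)\alpha^2L^2R^2\le\delta R^2 .
\]
Summing \eqref{one} over $0\le t\le K$ gives $(2\alpha\mu-\delta)R^2\le d_0$, which is the first claim. Summing it over $s\le t\le K$ gives $d_{K+1}\le d_s+\delta R^2$. Averaging this over $0\le s\le K$ gives $d_{K+1}\le(1/K+\delta)R^2$, and the second claim follows. \qed

\paragraph{Proof of Proposition~\ref{prop}, part 1.}
By \eqref{sc}, (b) and (c),
\[
\mu\|x-x^*\|\le\|\nabla f(x)\|\le B_G\|\nabla F(G(x^*))\|+\Lambda\|x-x^*\| .
\]
Letting $\|x\|\to\infty$ shows that $\mu\le\Lambda$. Suppose $m\ge2$, and put $\rho=a/m\in(0,1]$. Then $\sigma_2\ge16\alpha(1-1/m)^2/(m\mu)\ge4\alpha/(m\mu)$, so
\[
\gamma_2\le\alpha\mu-\bigl(32(1-\rho)+12\rho\bigr)\frac{\alpha\Lambda^2}{\mu}\le-11\alpha\mu<0 .
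\]
Since $\gamma_1>0$, the right side of \eqref{printed} is negative when $\tilde x\ne x^*$. \qed

\paragraph{Proof of Theorem~\ref{thm:printed}.}
As just shown, $\gamma_2>0$ forces $m=a=1$. Hence (e) is not required, and \eqref{growth} is (d) with $L=\Lambda$. In this case $\gamma_2=\alpha\mu-27n\alpha^2\Lambda^2$ and $\delta=10(n+2)\alpha^2\Lambda^2\le54n\alpha^2\Lambda^2$. So $2\alpha\mu-\delta\ge2\gamma_2>0$, and Theorem~\ref{thm:main} gives
\[
M\le\frac{1}{2K\gamma_2}\,\E\|\tilde x-x^*\|^2 .
\]
Finally, $\gamma_1\ge1/K$ because $\sigma_1,\sigma_2\ge0$. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
Substitute $\delta\le\alpha\mu/2$ and $1/K\le\alpha\mu/8$ in Theorem~\ref{thm:main}. \qed

\subsection*{Scope of the Printed Statements}
This subsection is not used in the proofs above.

\paragraph{Proof of Proposition~\ref{prop}, parts 2 and 3.}
When $K\ge2$, both readings of $M$ include the iterate $x_1=\tilde x-\alpha\nabla f(\tilde x)$. Hence $M\ge\|x_1-x^*\|^2/K$.

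For part~2, take the example of Section~\ref{ex:curved} with $m=a=1$ and $\tilde x=1$, so that $\mu=1$ and $\Lambda=2$. Fix $0<\alpha<1/(108n)$. Then $\gamma_2=\alpha-108n\alpha^2>0$, and the right side of \eqref{printed} does not depend on $c$. However,
\[
M\ge\frac1K\Bigl(1-\alpha-\frac{\alpha c}{\sqrt2}\Bigr)^2\longrightarrow\infty\qquad(c\to\infty).
\]
The example also satisfies the two Lipschitz conditions \cite[Eqs.~(10), (11)]{lian} that \cite{hsieh} does not list: $\partial G_j$ is $1$-Lipschitz, and $L_f=1+c$. Adding these conditions alone therefore does not make \eqref{printed} true.

For part~3, the assumed bound gives $\|x_1-x^*\|\le\sqrt{KC}\,\|\tilde x-x^*\|$. Hence $\alpha\|\nabla f(\tilde x)\|=\|x_1-\tilde x\|\le(1+\sqrt{KC})\|\tilde x-x^*\|$. \qed

\paragraph{The parameter range of the original corollary.}
Corollary~1 of \cite{hsieh} imposes a lower bound on $a$, the condition $K>8/(\alpha\mu)$, and $\alpha<\min\{\alpha_1,\alpha_2,\alpha_3\}$ for three thresholds defined there. The bound on $a$ and the condition $\alpha<\alpha_1$ make each of the two terms subtracted in $\gamma_2$ smaller than $\alpha\mu/4$. So $\gamma_2>0$, and $m=1$. For $m=1$ and $n\ge2$, the inequality $\mu\le\Lambda$ gives
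\[
\alpha_2=\frac1{9(n-1)}\Bigl(\frac{\mu}{8n\Lambda^2}-\frac{16(n-1)^2}{n\mu}\Bigr)<0 .
\]
Only $m=n=1$ remains, if thresholds with a zero denominator are read as imposing no constraint. In that case $\alpha_1=\mu/(108\Lambda^2)$, while Corollary~\ref{cor} allows every $\alpha\le\mu/(60\Lambda^2)$ under \eqref{growth}. Thus, under \eqref{growth}, Corollary~\ref{cor} contains the original corollary.

\end{document}
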